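# Global Convergence Analysis of Misspecified Variational Inference via Ray-wise Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) over an exponential family is well understood when the posterior belongs to the family: the negative Evidence Lower Bound (ELBO) is then a Bregman divergence with one stationary point. We determine how far the posterior can move from the family before this picture fails. For log-concave models, polynomial sufficient statistics of degree $m$, and a log-posterior at distance $\varepsilon$ from the family, there are two thresholds. If $\varepsilon\le c/m$, every stationary point is within KL divergence $O(m^2\varepsilon^2)$ of the posterior. If $\varepsilon\le e^{-Cm}$, the stationary point is unique. Neither threshold depends on the dimension or on any condition number, and both are sharp up to the constants $c$ and $C$. We deduce global rates for natural and Euclidean gradient methods, including a method whose number of posterior evaluations is nearly linear in the number of parameters. We also show that for every sufficiently smooth log-posterior on a bounded convex domain, multimodal or not, the ELBO has exactly one stationary point once the degree is large enough.

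## 1 Introduction

Bayesian inference about a latent variable $z$ given data $x$ rests on the posterior

$$p(z\mid x)=\frac{p(x,z)}{p(x)},$$

whose denominator can rarely be computed. VI selects a member $q_\phi$ of a parametric family by maximizing the ELBO, or equivalently by minimizing $\mathrm{KL}(q_\phi\,\|\,p(\cdot\mid x))$. This objective is non-convex, so a gradient method may stop at a poor approximation even when the family contains an excellent one.

Bohara and Esposito (2025) study exponential families that contain the posterior. They write the objective as a Bregman divergence and obtain a monotonicity property, one-point inequalities along rays, and a rate for natural gradient descent that is independent of conditioning. They leave open the case of a posterior outside the family, which is the case in which an approximation is needed.

Their conclusions do not extend by continuity. An arbitrarily small perturbation of the log-posterior can create a local minimum with KL divergence above $1/2$ in a suitable family (Theorem 6). One must therefore ask how much misspecification a given family tolerates. We answer this for families with polynomial statistics, by moving the ray-wise analysis from the parameter space to the latent space.

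### 1.1 Contributions

1. We prove two dimension-free misspecification thresholds. Below $c/m$ all stationary points are accurate, and below $e^{-Cm}$ there is only one (Theorem 5). Both orders are sharp (Theorem 6).
2. We establish the two properties behind these thresholds. Near the posterior, the gradient is strongly monotone in the Bregman geometry (Theorem 2). Globally, the variance of the log-density ratio controls the objective, even when $q_\phi$ is multimodal (Theorem 4).
3. We derive non-asymptotic rates from arbitrary initializations (Section 6). None involves the smallest eigenvalue of the Fisher matrix.
4. We show that raising the degree removes all spurious stationary points for any sufficiently smooth log-posterior on a bounded convex domain, without log-concavity (Theorem 10).

## 2 Related Work

### 2.1 Guarantees Beyond Conjugacy

For Gaussian families and log-concave posteriors, the objective is convex in location and scale (Challis and Barber, 2013; Domke, 2020). This structure underlies the landscape result of Wu and Gardner (2024) and the natural gradient rates of Sun et al. (2025) and Lai and Chen (2026). It is not available for a general exponential family.

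For general families, Le Fay et al. (2025) and Guilmeau et al. (2026) prove rates under relative convexity assumptions on the objective. The sufficient condition given in the latter work makes the expected log-posterior affine in the mean parameter. Our hypotheses concern only the model and its approximation error. Barron and Sheu (1991) studied polynomial families of growing degree for the opposite KL direction, where the objective is convex.

### 2.2 Functional Inequalities and Regression

The variance of the log-density ratio appears in VI as a regression residual (Salimans and Knowles, 2013) and as a loss (Richter et al., 2020). Dehaene (2019) relates it to the KL error of the Laplace approximation, with remainders depending on dimension and third derivatives. Over all densities, it does not dominate the KL divergence (Carrillo et al., 2024).

Our isoperimetric inequality uses the localization lemma of Lovász and Simonovits (1993). We take the idea of combining localization with one-dimensional polynomial inequalities from Carbery and Wright (2001) and Nazarov et al. (2003). Here the function is a polynomial plus an arbitrary convex function. The algorithm of Theorem 8 is a variant of those of Amari et al. (2000) and Salimans and Knowles (2013). Its potential argument comes from online regression (Azoury and Warmuth, 2001; Hazan et al., 2007).

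## 3 Preliminaries

We write $p$ for the posterior density on an open convex set $\mathcal Z\subset\mathbb R^n$. Up to an additive constant, the negative ELBO is

$$L(\phi)=\mathrm{KL}(q_\phi\|p)=\mathbb E_\phi[\ell_\phi],\qquad \ell_\phi=\log\frac{q_\phi}{p},$$

where $\mathbb E_\phi$ is expectation under $q_\phi$. We set $\sigma^2(\phi)=\mathrm{Var}_\phi(\ell_\phi)$, $\mathrm{Hel}^2(q,p)=1-\int\sqrt{qp}$ and $\|\theta\|_G^2=\theta^\top G\theta$. In bounds, $c$ and $C$ denote positive absolute constants.

**Definition 1 (Exponential family).** For $\phi\in\Omega\subset\mathbb R^d$, let

$$q_\phi(z)=h(z)\exp\big(\langle\phi,T(z)\rangle-A(\phi)\big).$$

We write $\mu=\nabla A$ for the mean parameter and $H=\nabla^2A$ for the Fisher matrix. The Bregman divergence of $A$ satisfies $D_A(\phi'\|\phi)=\mathrm{KL}(q_\phi\|q_{\phi'})$.

**Assumption 1.** The function $h$ is positive and log-concave on $\mathcal Z$. The functions $1,T_1,\dots,T_d$ are real-analytic and linearly independent. The set $\Omega$ is nonempty and convex, lies in the interior of $\{A<\infty\}$, and is relatively closed in $\{A<\infty\}$.

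This allows compact parameter sets as well as the full parameter space of a regular family. The members $q_\phi$ need not be log-concave.

**Assumption 2.** The posterior is $p\propto h\,e^{-V-b}$, where $V:\mathcal Z\to\mathbb R$ is convex and $|b|\le B$. Moreover, $\mathbb E_\phi V^2<\infty$ for $\phi$ in a neighborhood of $\Omega$.

A log-concave prior $h$ with a log-concave likelihood has $B=0$. So does any log-concave posterior when $h=1$. No smoothness or strong convexity of $V$ is required. The moment condition makes $L$ smooth and permits differentiation under the integral.

**Definition 2 (Misspecification).** The posterior is *$\varepsilon$-close* to the family if some $\bar\phi\in\Omega$ satisfies

$$\mathrm{Var}_\phi(\ell_{\bar\phi})\le\varepsilon^2\qquad\text{for all }\phi\in\Omega.$$

It is *uniformly $\varepsilon$-close* if $\log p-\log q_{\bar\phi}$ is within $\varepsilon$ of a constant on $\mathcal Z$.

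Uniform closeness implies closeness, and by Hoeffding's lemma it gives $L(\bar\phi)\le\varepsilon^2/2$. Throughout, $\varepsilon$ and $\bar\phi$ are as in the first part of Definition 2. A point $\phi\in\Omega$ is *stationary* if $\langle\nabla L(\phi),\phi'-\phi\rangle\ge0$ for all $\phi'\in\Omega$.

**Definition 3 (Gradient methods).** Gradient descent (GD) moves along $-\nabla L(\phi)$. Natural gradient descent (NGD) moves along $-H(\phi)^{-1}\nabla L(\phi)$. The natural gradient flow is $\dot\phi_t=-H(\phi_t)^{-1}\nabla L(\phi_t)$.

## 4 Geometric Structure of the Misspecified ELBO

We first record what replaces the Bregman representation under Assumptions 1–2, and then prove a monotonicity property. The following lemma is proved in Appendix A.

**Lemma 1 (Existence).** The sublevel sets of $L$ in $\Omega$ are compact. In particular, a minimizer $\phi^*$ exists.

### 4.1 Variance Representation

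The first result expresses the regression view of Salimans and Knowles (2013).

**Theorem 1 (Gradient and variance).** For every $\phi\in\Omega$, we have $\nabla L(\phi)=\mathrm{Cov}_\phi(T,\ell_\phi)$ and

$$2\langle\nabla L(\phi),\phi-\bar\phi\rangle\ge\sigma^2(\phi)-\varepsilon^2,\tag{1}$$

$$\sigma^2(\phi)-\varepsilon^2\le\|\nabla L(\phi)\|^2_{H(\phi)^{-1}}\le\sigma^2(\phi).\tag{2}$$

*Proof.* The gradient formula follows from $\nabla_\phi\log q_\phi=T-\mu(\phi)$. Since $\ell_\phi-\ell_{\bar\phi}$ equals $\langle\phi-\bar\phi,T\rangle$ up to a constant,

$$2\langle\nabla L(\phi),\phi-\bar\phi\rangle=\sigma^2(\phi)+\mathrm{Var}_\phi(\ell_\phi-\ell_{\bar\phi})-\mathrm{Var}_\phi(\ell_{\bar\phi}).$$

This gives (1). By least squares,

$$\sigma^2(\phi)-\|\nabla L(\phi)\|^2_{H(\phi)^{-1}}=\min_\theta\mathrm{Var}_\phi\big(\ell_\phi-\langle\theta,T\rangle\big).$$

The right side is nonnegative, and the choice $\theta=\phi-\bar\phi$ bounds it by $\varepsilon^2$. ∎

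### 4.2 Monotonicity Near the Posterior

In the well-specified case, the Hessian of $L$ at the optimum is the Fisher matrix. We show that a one-sided version of this fact holds on a whole sublevel set.

**Definition 4 (Kurtosis constant).** Let $\Gamma\in[1,\infty]$ be the supremum of $\|f\|_{L^4(p)}^2/\|f\|_{L^2(p)}^2$ over nonzero $f\in\mathrm{span}\{1,T_1,\dots,T_d\}$, with $\Gamma=\infty$ if $T\notin L^4(p)$. Statements involving $\Gamma$ assume that it is finite.

**Theorem 2 (Bregman monotonicity).** If $\phi,\phi'\in\Omega$ and $t=\max\{L(\phi),L(\phi')\}\le1/(64\Gamma^2)$, then

$$\langle\nabla L(\phi)-\nabla L(\phi'),\phi-\phi'\rangle\ge\big(1-3\Gamma\sqrt t\big)\,\langle\mu(\phi)-\mu(\phi'),\phi-\phi'\rangle.$$

The factor $1-3\Gamma\sqrt t$ is at least $5/8$.

*Proof.* Write $q,\ell$ and $q',\ell'$ for the objects at $\phi$ and $\phi'$. Let $f=\ell-\ell'$, which lies in the span of Definition 4, and let

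$$J=\langle\mu(\phi)-\mu(\phi'),\phi-\phi'\rangle=\mathrm{KL}(q\|q')+\mathrm{KL}(q'\|q)=\mathbb E_p\Big[f\int_{\ell'}^{\ell}e^s\,ds\Big].$$

By Theorem 1, the left side of the claim is

$$\begin{aligned}
\mathrm{Cov}_q(f,\ell)-\mathrm{Cov}_{q'}(f,\ell')
&=\mathbb E_p\big[f(\ell e^{\ell}-\ell'e^{\ell'})\big]-L(\phi)\,\mathrm{KL}(q\|q')-L(\phi')\,\mathrm{KL}(q'\|q)\\
&\ge(1-t)J+\mathbb E_p\Big[f\int_{\ell'}^{\ell}se^s\,ds\Big].
\end{aligned}$$

Let $\xi=(1-e^{\min\{\ell,\ell'\}})_+$. For $s$ between $\ell'$ and $\ell$, we have $se^s\ge e^s-1\ge-\xi$. Hence the last expectation is at least $-\mathbb E_p[f^2\xi]$, and $J\ge\mathbb E_p[f^2(1-\xi)]$.

The inequality $r\log r-r+1\ge\frac12(1-r)_+^2$ gives $\mathbb E_p\xi^2\le2L(\phi)+2L(\phi')\le4t$. By Cauchy–Schwarz,

$$\mathbb E_p[f^2\xi]\le2\Gamma\sqrt t\;\mathbb E_pf^2\le\tfrac14\,\mathbb E_pf^2.$$

Thus $\mathbb E_pf^2\le\frac43J$ and $\mathbb E_p[f^2\xi]\le\frac83\Gamma\sqrt t\,J$. The claim follows because $t\le\Gamma\sqrt t/8$. ∎

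Only moments under $p$ are bounded in this argument. The density $q_\phi$ may have spikes where $p$ is tiny, but these contribute with the favorable sign.

Inequality (1) shows that every stationary point has $\sigma^2(\phi)\le\varepsilon^2$. To apply Theorem 2, we must pass from small variance to small $L$. This step can fail.

**Example (Bernoulli family).** Let $A(\phi)=\log(1+e^\phi)$ and $p=q_{\phi^*}$. As $\phi\to\infty$, we have $\sigma^2(\phi)=(\phi-\phi^*)^2H(\phi)\to0$, while $L(\phi)\to\log(1+e^{-\phi^*})>0$. The approximation discards part of the posterior, and the variance does not register the loss.

## 5 Ray-wise Analysis and Sharp Thresholds

In a continuous latent space, the log-ratio must pass through intermediate values between the region that $q_\phi$ keeps and the region that it discards. We show that this transition layer has substantial mass.

### 5.1 Ray Constants

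**Definition 5 (Ray constant).** A function $g\in C^1(\mathcal Z)$ has *ray constant* $\Lambda\ge1$ if the following holds. For every segment $\{z+sv:s\in[-1,1]\}\subset\mathcal Z$ and every affine function $l$, the function $G(s)=g(z+sv)+l(s)$ satisfies

$$\max_{[0,1/2]}|G'|\le\Lambda\max_{[0,1]}|G|.$$

From now on, we assume that $\langle\phi,T\rangle$ has ray constant $\Lambda$ for every $\phi\in\Omega$, and we set

$$K=3000\,\Lambda e^{5B}.$$

**Lemma 2 (Dimension-free constants).**

1. If the statistics are polynomials of degree at most $m$, then we may take $\Lambda=2m^2$, and $\Gamma\le C^me^{3B}$.
2. For log-concave Gaussian, Gamma, Beta, Dirichlet and Wishart densities and their products, written with $h=1$, we may take $\Lambda=132$.

*Proof sketch.* The first part follows from the inequalities of Markov and Carbery–Wright. In the second, $G''$ varies by a factor of at most four on $[0,1/2]$. See Appendix B.1.

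### 5.2 Isoperimetry of the Log-Ratio

**Theorem 3 (Transition layer).** Let $p_0\propto he^{-V}$, let $g$ have ray constant $\Lambda$, and put $u=V+g$. For $a\ge1$, define

$$S_1=\{|u|<a\},\qquad S_2=\{a\le|u|\le a+2\},\qquad S_3=\{|u|>a+2\}.$$

Then

$$p_0(S_1)\,p_0(S_3)\le e^2(2a+5)\,\Lambda\;p_0(S_2).$$

*Proof sketch.* Localization reduces the claim to a segment. Where the density on that segment varies by a factor of at most $e$, the convex function $V$ is within $1/2$ of an affine function. The ray constant then limits how quickly $u$ can cross $S_2$. See Appendix B.2.

### 5.3 Global Bounds on the Objective

**Theorem 4 (Variance controls the objective).** For every $\phi\in\Omega$, with $Z,Z'$ drawn independently from $q_\phi$,

$$1-e^{-L(\phi)}\le K\sigma^2(\phi),\tag{3}$$

$$\mathrm{Hel}^2(q_\phi,p)\le K\,\mathbb E\min\big\{1,(\ell_\phi(Z)-\ell_\phi(Z'))^2\big\}.\tag{4}$$

*Proof sketch.* Small variance forces the transition layer to have small mass. Theorem 3 then bounds the posterior mass beyond it. See Appendix B.3.

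Combining (3) with (1) and (2) gives a one-point inequality and a Polyak–Łojasiewicz inequality, each up to the error $\varepsilon^2$. Their constant is uniform over $\Omega$, in contrast to the spectral ratios of Bohara and Esposito (2025).

### 5.4 Stationary Points

We can now state the main result.

**Theorem 5 (Two thresholds).**

1. If $K\varepsilon^2\le1/2$, every stationary point satisfies $L(\phi)\le2K\varepsilon^2$.
2. If $K\Gamma^2\varepsilon^2\le1/256$, the minimizer $\phi^*$ is the only stationary point.
3. With no condition on $\varepsilon$, any stationary point with $K\Gamma^2\sigma^2(\phi)\le1/256$ is the unique global minimizer.

For polynomial statistics of degree at most $m$ and $B\le1$, part 1 applies when $\varepsilon\le c/m$ and gives $L(\phi)\le Cm^2\varepsilon^2$. Part 2 applies when $\varepsilon\le e^{-Cm}$.

*Proof.* By (3), $K\sigma^2(\phi)\le1/2$ implies $L(\phi)\le2K\sigma^2(\phi)$. At a stationary point, (1) gives $\sigma^2(\phi)\le\varepsilon^2$, which proves part 1.

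In part 3, any minimizer $\phi^*$ satisfies $L(\phi^*)\le L(\phi)\le1/(128\Gamma^2)$. Both points are stationary, so $\langle\nabla L(\phi)-\nabla L(\phi^*),\phi-\phi^*\rangle\le0$. Theorem 2 and the strict convexity of $A$ force $\phi=\phi^*$.

In part 2, every stationary point meets the condition of part 3. The final assertions follow from Lemma 2. ∎

Neither threshold can be improved in order.

**Theorem 6 (Sharpness).** For all large $m$, there are examples of each of the following kinds, with $n=d=1$, $B=0$, $\Omega=\mathbb R$ and a polynomial statistic of degree $m$.

1. The posterior is uniformly $(C/m)$-close, so that $\min L=O(m^{-2})$, but $L$ has a local minimizer with value at least $1/2$.
2. The posterior is uniformly $me^{-m/4}$-close, but $L$ has at least two local minimizers.

*Proof sketch.* In the first example, a Fejér polynomial cuts away half of the posterior through a layer of width $m^{-2}$. In the second, a monomial cuts away an exponentially small tail. See Appendix B.4.

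## 6 Global Convergence of Natural and Euclidean Gradient Methods

We now turn these inequalities into rates. The initialization $\phi_0\in\Omega$ is arbitrary, and the proofs are in Appendix C.

### 6.1 Natural Gradient Descent

The flow first reaches a neighborhood of the posterior. It then contracts to the exact optimum at a universal rate, with the Bregman divergence as Lyapunov function.

**Theorem 7 (Natural gradient flow).** Suppose that $\Omega$ is open and $K\varepsilon^2\le1/2$. The flow exists for all $t\ge0$, and

$$L(\phi_t)\le\exp\Big(L(\phi_0)-\frac t{2K}\Big)+2K\varepsilon^2.$$

If $K\Gamma^2\varepsilon^2\le1/256$, then for all $t\ge t_0=2K\big(L(\phi_0)+\log(128\Gamma^2)\big)$,

$$D_A(\phi^*\|\phi_t)\le e^{-5(t-t_0)/8}\,D_A(\phi^*\|\phi_{t_0}).$$

**Corollary 1 (Line search).** If $\Omega=\mathbb R^d$ and $K\Gamma^2\varepsilon^2\le1/256$, then NGD and GD with Armijo backtracking converge to $\phi^*$.

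For explicit discrete-time rates, let $\Omega$ be closed, and suppose that

$$\beta=\sup_{\phi\in\Omega}\lambda_{\max}(H(\phi))<\infty,\qquad R\ge\|\phi_0-\bar\phi\|.$$

The constant $\beta$ is finite if $\Omega$ is compact or $T$ is bounded. Given $\lambda>0$, we use step sizes $1/(k+1)$ with an averaged Fisher matrix:

$$G_k=\lambda I+\sum_{j=0}^kH_j,\qquad\phi_{k+1}=\Pi_k\big(\phi_k-G_k^{-1}g_k\big).\tag{5}$$

Here $\Pi_k$ projects onto $\Omega$ in the norm $\|\cdot\|_{G_k}$. The *exact* version takes $H_k=H(\phi_k)$ and $g_k=\nabla L(\phi_k)$. The *two-sample* version draws $Z,Z'$ independently from $q_{\phi_k}$ and takes

$$X_k=\frac{(T(Z)-T(Z'))^\top}{\sqrt2},\quad e_k=\frac{\ell_{\phi_k}(Z)-\ell_{\phi_k}(Z')}{\sqrt2},\quad H_k=X_k^\top X_k,\quad g_k=X_k^\top e_k.$$

Normalizing constants cancel in $e_k$. Each step needs two values of $\log p(x,z)$ and no derivatives.

**Theorem 8 (Averaged NGD).** Let $\Delta_N=d\log_2(1+N\beta/\lambda)$.

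1. In the exact version, if $N\ge2\Delta_N$, then
$$\min_{k<N}\big(1-e^{-L(\phi_k)}\big)\le4K\Big(\varepsilon^2+\frac{\lambda R^2}N\Big).$$
2. In the two-sample version, for every $N\ge1$,
$$\frac1N\sum_{k<N}\mathbb E\,\mathrm{Hel}^2(q_{\phi_k},p)\le K\Big(4\varepsilon^2+\frac{4\lambda R^2+\Delta_N}N\Big).$$

For polynomial statistics and $B\le1$, take $\lambda=R^{-2}$. A uniformly chosen iterate then has expected squared Hellinger error $O(m^2\varepsilon^2)+\tau$ after $\tilde O(m^2d/\tau)$ posterior evaluations in total. The initial distance and $\beta$ enter only through a logarithm.

### 6.2 Euclidean Gradient Descent

**Theorem 9 (GD).** With $\Omega$, $\beta$ and $R$ as above, projected GD with step size $1/(2\beta)$ satisfies

$$\frac1N\sum_{k<N}\big(1-e^{-L(\phi_k)}\big)\le K\Big(2\varepsilon^2+\frac{4\beta R^2}N\Big).$$

Thus GD also needs no lower bound on the Fisher spectrum when error is measured by the objective. Its bound depends linearly on $\beta R^2$, whereas that of averaged NGD depends on it logarithmically.

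## 7 Examples

In both examples, $\mathcal Z$ is bounded, $T$ lists all monomials of degrees $1$ to $m$, and $\Omega=\mathbb R^d$. The proofs are in Appendix D.

### 7.1 Arbitrary Smooth Posteriors

As the degree grows, both the tolerance and the approximation error shrink. For smooth posteriors, the error shrinks faster.

**Theorem 10 (Large degree removes spurious optima).** Let $h=1$ and $p\propto e^{-b}$ on $\mathcal Z$, where $b\in C^s(\mathbb R^n)$ for an integer $s\ge1$. Let $m\to\infty$.

1. The supremum of $L$ over all stationary points is $o(m^{2-2s})$. In particular, it tends to zero.
2. If $s\ge n+1$, then for all large $m$ the minimizer $\phi^*$ is the only stationary point, and $L(\phi^*)=o(m^{-2s})$. Moreover, the Jacobian at $\phi^*$ of the NGD update with fixed step $\eta$ has spectral radius $|1-\eta|+o(1)$.

The posterior may have any number of modes, although the required degree depends on $b$. Part 2 recovers the contraction factor $|1-\eta|$ of Bohara and Esposito (2025) as a limiting local rate.

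### 7.2 Generalized Linear Models in Any Dimension

Let $h$ be a log-concave prior density. Suppose there are $M\ge2$ observations with $|\langle a_i,z\rangle|\le\rho$ on $\mathcal Z$, where $\rho\ge1$, and let

$$V(z)=\sum_{i=1}^M\big[\chi(\langle a_i,z\rangle)-y_i\langle a_i,z\rangle\big].$$

Polynomial approximations of such likelihoods were used by Huggins et al. (2017).

**Corollary 2.** The following hold for every $n$.

1. For logistic regression, $\chi(t)=\log(1+e^t)$, every stationary point has $L\le\tau$ whenever $0<\tau\le1$ and $m\ge C\rho\log(M\rho/\tau)$.
2. For Poisson regression, $\chi(t)=e^t$, the stationary point is unique whenever $m\ge C(\rho+\log M)$.

## 8 Conclusion

For log-concave models and statistics of degree $m$, all stationary points of the ELBO remain accurate up to misspecification $\Theta(1/m)$, and uniqueness persists up to $e^{-\Theta(m)}$, in every dimension. The analysis concerns continuous latent variables and families that approximate the posterior well. Its numerical constants are not optimized, and the explicit discrete-time rates reach an $O(K\varepsilon^2)$ neighborhood of the posterior. The rates count iterations and posterior evaluations. Computing with $q_\phi$ is a separate problem, which can be hard for unrestricted polynomial families (Pabbaraju et al., 2023).

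## Appendix A: Existence of a Minimizer

*Proof of Lemma 1.* Suppose that $L(\phi_k)\le t$ for all $k$. Since $r\log r\ge-1/e$, we have $\mathbb E_{\phi_k}|\ell_{\phi_k}|\le t+1$. The set $E_k=\{|\ell_{\phi_k}|\le2t+2\}$ therefore has $q_{\phi_k}$-mass at least $1/2$, and $p$-mass at least $e^{-2t-2}/2$. Along any subsequence, the set $E$ of points lying in infinitely many $E_k$ thus has positive measure. Recall that

$$\ell_{\phi_k}=\langle\phi_k,T\rangle-A(\phi_k)+\log(h/p).$$

If $(\phi_k)$ is unbounded, pass to a subsequence with $\|\phi_k\|\to\infty$, $\phi_k/\|\phi_k\|\to\theta$ and $A(\phi_k)/\|\phi_k\|\to\gamma\in[-\infty,\infty]$. Then $\langle\theta,T\rangle=\gamma$ on $E$. This is impossible for a nonconstant analytic function.

Hence a subsequence converges to some $\phi$. Evaluating at a point of $E$ shows that $\liminf A(\phi_k)<\infty$, so $A(\phi)<\infty$ by Fatou's lemma. Thus $\phi\in\Omega$, and $L(\phi)\le t$ by continuity. ∎

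## Appendix B: Detailed Proofs for Section 5

### B.1 Proof of Lemma 2

(1) Markov's inequality states that $\max_{[0,1]}|G'|\le2m^2\max_{[0,1]}|G|$ for polynomials of degree at most $m$. This gives $\Lambda$.

By Carbery and Wright (2001, Theorem 7), such polynomials satisfy $\|f\|_4\le C^m\|f\|_2$ under any log-concave probability measure on $\mathbb R^n$. Apply this to $p_0\propto he^{-V}$, and use $e^{-2B}\le p/p_0\le e^{2B}$.

(2) In these families, $\langle\phi,T\rangle$ is a concave quadratic plus a nonnegative combination of logarithms of positive affine functions and log-determinants. Along a segment as in Definition 5,

$$-G''(s)=c_0+\sum_i\frac{c_i\lambda_i^2}{(1+s\lambda_i)^2},\qquad c_0,c_i\ge0,\quad|\lambda_i|<1.$$

Each term varies by a factor of at most $4$ on $[0,1/2]$. Put $\|G\|=\max_{[0,1]}|G|$. The second difference at $0,\frac14,\frac12$ gives a point where $|G''|\le64\|G\|$, so $|G''|\le256\|G\|$ on $[0,1/2]$. The mean value theorem gives a point of this interval where $|G'|\le4\|G\|$. Hence $|G'|\le132\|G\|$ on $[0,1/2]$. ∎

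### B.2 Proof of Theorem 3

Put $\kappa=e^2(2a+5)\Lambda$.

**Step 1: one dimension.** Let $I=[i_-,i_+]$, and let $v,\omega$ be continuous convex functions on $I$. Put $U=v+\omega$, and suppose that $w(dt)=e^{-U(t)}dt$ is a probability measure. Let $u=v+g$, where $g$ has ray constant $\Lambda$ on segments in $I$. We prove that

$$w(S_1)\,w(S_3)\le\kappa\,w(S_2).\tag{6}$$

Assume $w(S_3)>0$. Let $Q$ be a connected component of $\{|u|<a+2\}$, with endpoints $y_-<y$. One side of $Q$ has mass at least $w(S_3)/2$. After a reflection, we may assume that

$$w([y,i_+])\ge w(S_3)/2.$$

Then $y<i_+$ and $|u(y)|=a+2$. Let $\rho$ be the largest number in $(0,\min\{y-y_-,\,i_+-y\}]$ such that $U$ oscillates by at most $1$ on $P=[y-\rho,y]$. Put $U_+=\max_PU$.

*The layer near $y$.* Let $l_v$ and $l_\omega$ be the chords of $v$ and $\omega$ over $P$. The functions $l_v-v$ and $l_\omega-\omega$ are nonnegative on $P$, and their sum is at most $1$. Therefore $G=g+l_v-\frac12$ satisfies $|G-u|\le\frac12$ on $P$. In particular,

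$$\max_P|G|\le a+\tfrac52,\qquad|G(y)|\ge a+\tfrac32.$$

Since $[y-\rho,y+\rho]\subset I$, Definition 5 gives $|G'|\le1/\rho'$ on $[y-\rho/2,y]$, where

$$\rho'=\frac{\rho}{\Lambda(a+5/2)}<\frac\rho2.$$

On $(y-\rho',y)$, it follows that $|G|>a+\frac12$, and hence $|u|>a$. This interval lies in $Q$, so

$$w(S_2\cap Q)\ge\rho'e^{-U_+}.\tag{7}$$

*The mass on one side of $y$.* We claim that

$$\min\{w(Q),\,w([y,i_+])\}\le e^2\rho\,e^{-U_+}.\tag{8}$$

By maximality of $\rho$ and convexity of $U$, one of four cases occurs.

- If $\rho=y-y_-$, then $w(Q)=w(P)\le e\rho e^{-U_+}$.
- If $\rho=i_+-y$, then $U(t)\ge2U(y)-U(2y-t)\ge U_+-2$ on $[y,i_+]$. Hence $w([y,i_+])\le e^2\rho e^{-U_+}$.
- If the oscillation equals $1$ and $U_+=U(y)$, then $U(t)\ge U_++(t-y)/\rho$ for $t\ge y$. Hence $w([y,i_+])\le\rho e^{-U_+}$.
- If the oscillation equals $1$ and $U_+=U(y-\rho)$, the same argument gives $w([i_-,y-\rho])\le\rho e^{-U_+}$. Hence $w(Q)\le(1+e)\rho e^{-U_+}$.

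This proves (8). The minimum in (8) is at least the product of its two terms, and so at least $w(Q)w(S_3)/2$. With (7), we obtain $w(Q)w(S_3)\le\kappa\,w(S_2\cap Q)$. Summing over the components, which cover $S_1$, proves (6).

**Step 2: localization.** We use Lemma 2.5 of Lovász and Simonovits (1993). It states that if $F_1,F_2$ are lower semicontinuous integrable functions on $\mathbb R^n$ with positive integrals, then there are points $z_0,z_1$ and an affine function $\zeta:[0,1]\to[0,\infty)$ such that

$$\int_0^1F_i(z_t)\,\zeta(t)^{n-1}dt>0\quad(i=1,2),\qquad z_t=(1-t)z_0+tz_1.$$

Suppose that the theorem fails. Choose $\theta>0$ with $\theta<p_0(S_3)$ and $\kappa p_0(S_2)<\theta p_0(S_1)$. For a sufficiently large bounded open convex set $O$ with $\bar O\subset\mathcal Z$, the functions

$$F_1=(1_{S_3\cap O}-\theta\,1_{\bar O})\,p_0,\qquad F_2=(\theta\,1_{S_1\cap O}-\kappa\,1_{S_2\cap\bar O})\,p_0$$

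have positive integrals. They are lower semicontinuous because $u$ and $p_0$ are continuous on $\mathcal Z$.

Apply the lemma. We have $z_0\ne z_1$, since $F_1$ and $F_2$ are never both positive. Restrict to the interval $I=\{t\in[0,1]:z_t\in\bar O\}$. If necessary, shorten it slightly so that $\zeta^{n-1}>0$ on $I$ and both integrals stay positive. The probability measure $w\propto p_0(z_t)\zeta(t)^{n-1}dt$ on $I$ then satisfies

$$w(S_3)>\theta,\qquad\theta\,w(S_1)>\kappa\,w(S_2).$$

This contradicts (6), applied with $v(t)=V(z_t)$ and $\omega(t)=-\log\big(h(z_t)\zeta(t)^{n-1}\big)+\text{const}$. ∎

### B.3 Proof of Theorem 4

Fix $\gamma\in\mathbb R$, and write

$$q=q_\phi,\qquad\tilde\ell=\ell_\phi-\gamma,\qquad E=\{|\tilde\ell|<1\},\qquad D=\mathbb E_q\min\{1,\tilde\ell^2\}.$$

Then $q(E^c)\le D$. We first show that

$$(1-D)\,p(E^c)\le(K-1)D.\tag{9}$$

We may assume $D<1$. The function $u=\tilde\ell-b$ equals $V+\langle\phi,T\rangle$ up to a constant, and $q=c_1p_0e^u$ for some $c_1>0$. Apply Theorem 3 with $a=1+B$. Then $E\subset S_1$, and $W=E^c\setminus S_3$ contains $S_2$. Moreover,

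$$c_1p_0(S_1)\ge e^{-a}(1-D),\qquad c_1p_0(W)\le e^{a+2}D.$$

Consequently,

$$p_0(E^c)=p_0(W)+p_0(S_3)\le(1+\kappa)\frac{p_0(W)}{p_0(S_1)}\le(1+\kappa)\,e^{2a+2}\frac D{1-D}.$$

Inequality (9) follows from $p\le e^{2B}p_0$ and

$$e^{4+4B}\big(1+e^2(7+2B)\Lambda\big)\le2880\,\Lambda e^{5B}\le K-1.$$

*Proof of (3).* We may assume $\sigma^2=\sigma^2(\phi)<1$. Take $\gamma=L(\phi)$, so that $\mathbb E_q\tilde\ell=0$ and $D\le\sigma^2$. The polynomial $1-s+s^2$ is positive everywhere and exceeds or equals $e^{-s}$ for $|s|\le1$. Thus

$$p(E)=e^{-L(\phi)}\,\mathbb E_q\big[e^{-\tilde\ell}1_E\big]\le e^{-L(\phi)}(1+\sigma^2).$$

Hence $e^{-L(\phi)}\ge(1-\sigma^2)p(E)$, and (9) gives

$$1-e^{-L(\phi)}\le\sigma^2+(1-\sigma^2)\,p(E^c)\le K\sigma^2.$$

*Proof of (4).* Take any $\gamma$ with $D<1$, and let $Y=e^{-\tilde\ell/2}1_E$. Then

$$\int\sqrt{pq}\ge e^{-\gamma/2}\,\mathbb E_qY,\qquad p(E)=e^{-\gamma}\,\mathbb E_qY^2,\qquad(1-Y)^2\le\min\{1,\tilde\ell^2\}.$$

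Therefore

$$\Big(\int\sqrt{pq}\Big)^2\ge p(E)\frac{(\mathbb E_qY)^2}{\mathbb E_qY^2}\ge p(E)\big(2\mathbb E_qY-\mathbb E_qY^2\big)\ge p(E)(1-D).$$

By (9), $\mathrm{Hel}^2(q,p)\le1-p(E)(1-D)\le KD$. The same bound is trivial when $D=1$. Averaging over $\gamma=\ell_\phi(Z')$ gives (4). ∎

### B.4 Proof of Theorem 6

(1) Let $\mathcal Z=(-1,1)$, $h=1$ and $k=m+1$. With $\mathsf C_k$ the Chebyshev polynomial of degree $k$, define

$$g(z)=\frac{1-\mathsf C_k(1-2z)}{2k^2z},\qquad T(z)=\frac zm-g(z).$$

For $z=\sin^2\vartheta\in(0,1)$, we have $g(z)=\sin^2(k\vartheta)/(k^2\sin^2\vartheta)$, so

$$0\le g(z)\le\min\{1,\,1/(k^2z)\}.$$

All derivatives of $\mathsf C_k$ at $1$ are nonnegative, with $\mathsf C_k'(1)=k^2$ and $\mathsf C_k''(1)=k^2(k^2-1)/3$. Hence $g(z)\ge1+(k^2-1)|z|/3$ for $z<0$.

As $m\to\infty$, bounded convergence shows that $q_1\propto e^{z/m-g}$ tends in total variation to the uniform distribution on $(0,1)$. The bounds on $g$, with $g^je^{-g}\le Ce^{-g/2}$ on $(-1,0)$ for $j=1,2$, give

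$$\mathbb E_1g=O(m^{-2}\log m),\qquad\mathbb E_1g^2=O(m^{-2}).$$

Thus $\mathrm{Var}_1(T)\le C_0/m^2$ for an absolute constant $C_0$, and $m\,\mathrm{Cov}_1(T,z)\to1/12$.

Let $p\propto\exp(24C_0z/m)$. This posterior is log-concave and uniformly $(24C_0/m)$-close, with $\bar\phi=0$. For large $m$,

$$L'(1)=\mathrm{Var}_1(T)-\frac{24C_0}m\,\mathrm{Cov}_1(T,z)<0.$$

By Lemma 1, $L$ has a local minimizer in $(1,\infty)$.

The function $\mathrm{KL}(q_\phi\|q_0)$ has derivative $\phi\,\mathrm{Var}_\phi(T)$, so it increases for $\phi\ge0$. At $\phi=1$, it is at least $\log2-o(1)$, by data processing applied to the sign of $z$. Finally, $|L(\phi)-\mathrm{KL}(q_\phi\|q_0)|\le48C_0/m$ for all $\phi$. Hence $L\ge1/2$ on $[1,\infty)$ for large $m$.

(2) Let $\mathcal Z=(0,m)$ and $h(z)=e^{-z}$. Set

$$g(z)=(2z/m)^m,\qquad a=\sqrt2\,e^{-m/4},\qquad T(z)=az-g(z),\qquad p\propto h(z)e^{az}.$$

With $\bar\phi=0$, the posterior is uniformly $(am/2)$-close, and $am/2\le me^{-m/4}$. By Theorem 1,

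$$L'(\phi)=a^2(\phi-1)\mathrm{Var}_\phi(z)+\phi\,\mathrm{Var}_\phi(g)+a(1-2\phi)\,\mathrm{Cov}_\phi(z,g).$$

Fix $\phi>0$ and let $m\to\infty$. The factor $e^{\phi az}$ tends to $1$ uniformly on $\mathcal Z$. By dominated convergence, $A(\phi)\to0$ and $\mathrm{Var}_\phi(z)\to1$.

Substitute $z=m/2+y$. Then $g\le e^{2y}$ and $g\to e^{2y}$. For $j=1,2$, the integrand $g^je^{-y-\phi g}$ is bounded by a multiple of $e^{-|y|}$, so

$$e^{m/2}\,\mathbb E_\phi g^j\to\int_{\mathbb R}\exp\big((2j-1)y-\phi e^{2y}\big)\,dy.$$

For $j=2$, this integral equals $\frac{\sqrt\pi}4\phi^{-3/2}$. Also, $a|\mathrm{Cov}_\phi(z,g)|\le am\,\mathbb E_\phi g=o(e^{-m/2})$. Therefore

$$e^{m/2}L'(\phi)\to2(\phi-1)+\frac{\sqrt\pi}{4\sqrt\phi}.$$

The limit is positive at $\phi=1/100$ and negative at $\phi=1/2$. By Lemma 1, for large $m$ there is a local minimizer in each of $(-\infty,1/100)$ and $(1/2,\infty)$. ∎

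## Appendix C: Detailed Proofs for Section 6

### C.1 Proof of Theorem 7 and Corollary 1

The objective decreases along the flow. By Lemma 1, the trajectory stays in a compact subset of $\Omega$ and exists for all time. By (2) and (3),

$$\frac d{dt}L(\phi_t)=-\|\nabla L(\phi_t)\|^2_{H(\phi_t)^{-1}}\le\varepsilon^2-\frac{1-e^{-L(\phi_t)}}K.$$

Thus $y=e^{L(\phi_t)}-1$ satisfies

$$\dot y\le\varepsilon^2(1+y)-\frac yK\le\varepsilon^2-\frac y{2K}.$$

Integrating and using $L(\phi_t)\le y$ gives the first bound.

Under the second hypothesis, this bound gives $L(\phi_t)\le1/(64\Gamma^2)$ for $t\ge t_0$. We have $\nabla L(\phi^*)=0$ and $\nabla_\phi D_A(\phi^*\|\phi)=H(\phi)(\phi-\phi^*)$. Theorem 2 therefore yields

$$\begin{aligned}
\frac d{dt}D_A(\phi^*\|\phi_t)&=-\langle\nabla L(\phi_t),\phi_t-\phi^*\rangle\\
&\le-\tfrac58\big(D_A(\phi^*\|\phi_t)+D_A(\phi_t\|\phi^*)\big)\le-\tfrac58D_A(\phi^*\|\phi_t).
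\end{aligned}$$

This proves the second bound.

For the corollary, the iterates stay in a compact sublevel set, where the eigenvalues of $H$ are bounded above and away from zero. Both search directions are therefore gradient related. For such directions, every limit point of the Armijo iteration is stationary (Bertsekas, 1999, Proposition 1.2.1). By Theorem 5, the only such point is $\phi^*$. ∎

### C.2 Proof of Theorem 8

We treat both versions together. In the exact version, define $X_k:\mathbb R^d\to L^2(q_{\phi_k})$ by $X_k\theta=\langle\theta,T-\mu(\phi_k)\rangle$, and let $e_k=\ell_{\phi_k}-L(\phi_k)$. In either version, with $\delta_k=\phi_k-\bar\phi$,

$$H_k=X_k^*X_k,\qquad g_k=X_k^*e_k,\qquad e_k=X_k\delta_k+r_k.$$

In the exact version, $r_k$ is $\ell_{\bar\phi}$ centered under $q_{\phi_k}$, so $\|r_k\|^2\le\varepsilon^2$. In the two-sample version, $r_k=(\ell_{\bar\phi}(Z)-\ell_{\bar\phi}(Z'))/\sqrt2$, so $\mathbb E\,r_k^2\le\varepsilon^2$.

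Put $G_{-1}=\lambda I$ and $\nu_k=\lambda_{\max}(G_k^{-1}H_k)\in[0,1)$. Then $\|g_k\|^2_{G_k^{-1}}\le\nu_k\|e_k\|^2$. Since projection does not increase the distance to $\bar\phi$,

$$\begin{aligned}
\|\delta_{k+1}\|^2_{G_k}&\le\|\delta_k\|^2_{G_{k-1}}+\|X_k\delta_k\|^2-2\langle X_k\delta_k,e_k\rangle+\nu_k\|e_k\|^2\\
&=\|\delta_k\|^2_{G_{k-1}}+\|r_k\|^2-(1-\nu_k)\|e_k\|^2.
\end{aligned}$$

Call step $k$ *regular* if $\nu_k\le1/2$. Summing gives

$$\sum_{k<N,\ k\text{ regular}}\|e_k\|^2\le2\lambda R^2+2\sum_{k<N}\|r_k\|^2.\tag{10}$$

Every other step at least doubles the determinant, because

$$\frac{\det G_{k-1}}{\det G_k}=\det(I-G_k^{-1}H_k)\le1-\nu_k.$$

The number of such steps is thus at most $\log_2\det(G_{N-1}/\lambda)$.

In the exact version, this number is at most $\Delta_N$, so at least $N/2$ steps are regular. Since $\|e_k\|^2=\sigma^2(\phi_k)$, part 1 follows from (10) and (3).

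In the two-sample version, $H_k$ has conditional mean $H(\phi_k)\preceq\beta I$. By concavity of $\log\det$, the expected number of irregular steps is at most $\Delta_N$. Hence (10) gives

$$\mathbb E\sum_{k<N}\min\{1,2e_k^2\}\le4\lambda R^2+4N\varepsilon^2+\Delta_N.$$

Part 2 follows by applying (4) conditionally on $\phi_k$. ∎

### C.3 Proof of Theorem 9

By (2), $\|\nabla L(\phi)\|^2\le\beta\sigma^2(\phi)$. With $\gamma=1/(2\beta)$ and $\delta_k=\phi_k-\bar\phi$, inequality (1) gives

$$\begin{aligned}
\|\delta_{k+1}\|^2&\le\|\delta_k\|^2-\gamma\big(\sigma^2(\phi_k)-\varepsilon^2\big)+\gamma^2\beta\sigma^2(\phi_k)\\
&=\|\delta_k\|^2-\tfrac\gamma2\sigma^2(\phi_k)+\gamma\varepsilon^2.
\end{aligned}$$

Thus $\sum_{k<N}\sigma^2(\phi_k)\le4\beta R^2+2N\varepsilon^2$, and (3) completes the proof. ∎

## Appendix D: Detailed Proofs for Section 7

### D.1 Proof of Theorem 10

Assumption 2 holds with $V=0$ and $B=\sup_{\mathcal Z}|b|$, so $K=O(m^2)$. Implied constants here may depend on $b$, $\mathcal Z$ and $n$.

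By the multivariate Jackson theorem, a $C^s(\mathbb R^n)$ function can be approximated on a bounded set by polynomials of degree $m$ with uniform error $o(m^{-s})$ (Bagby et al., 2002). The posterior is therefore uniformly $\varepsilon$-close with $\varepsilon=o(m^{-s})$. Part 1 follows from Theorem 5.

For part 2, let $f$ be a polynomial of degree at most $m$, and let $|f|$ attain its maximum over $\bar{\mathcal Z}$ at $z_0$. Markov's inequality along rays from $z_0$ shows that $|f|\ge\|f\|_\infty/2$ on $z_0+(4m^2)^{-1}(\mathcal Z-z_0)$. Hence

$$p\big(|f|\ge\|f\|_\infty/2\big)\ge e^{-2B}(2m)^{-2n}.\tag{11}$$

It follows that $\Gamma^2\le\sup_f\|f\|_\infty^2/\|f\|^2_{L^2(p)}=O(m^{2n})$. When $s\ge n+1$, we obtain $K\Gamma^2\varepsilon^2\to0$, and Theorem 5 gives uniqueness. Also, $L(\phi^*)\le L(\bar\phi)\le\varepsilon^2/2=o(m^{-2s})$.

Next we show that $\|\ell_{\phi^*}\|_\infty\to0$. We have $\|\ell_{\bar\phi}\|_\infty\le2\varepsilon$, and $f=\ell_{\phi^*}-\ell_{\bar\phi}$ is a polynomial of degree at most $m$. Suppose that $\|f\|_\infty\ge4\tau>0$ along a subsequence. By (11), eventually $|\ell_{\phi^*}|\ge\tau$ on a set of $p$-mass at least $e^{-2B}(2m)^{-2n}$. Then

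$$L(\phi^*)=\mathbb E_p\big[\ell_{\phi^*}e^{\ell_{\phi^*}}-e^{\ell_{\phi^*}}+1\big]$$

is at least a positive multiple of $m^{-2n}$, which is a contradiction.

Differentiating the gradient formula of Theorem 1 gives

$$\nabla^2L(\phi)=\mathbb E_\phi\big[(T-\mu(\phi))(T-\mu(\phi))^\top\big(1+\ell_\phi-L(\phi)\big)\big].$$

All eigenvalues of $H^{-1}\nabla^2L$ at $\phi^*$ therefore lie within $2\|\ell_{\phi^*}\|_\infty=o(1)$ of $1$. Since $\nabla L(\phi^*)=0$, the Jacobian of the NGD update there is $I-\eta H^{-1}\nabla^2L$. This proves the last claim. ∎

### D.2 Proof of Corollary 2

Here $B=0$. The posterior is uniformly $\varepsilon$-close, with $\varepsilon$ equal to $M$ times the best uniform error in approximating $\chi$ on $[-\rho,\rho]$ by a polynomial of degree $m$.

Bernstein's theorem bounds this error by $2Sr^{-m}/(r-1)$ if $\chi$ is analytic and bounded by $S$ in the Bernstein ellipse of parameter $r$ (Trefethen, 2013, Theorem 8.2). In the logistic case, take $r=1+1/\rho$. The ellipse lies in $\{|\mathrm{Im}\,t|\le1\}$, and $S\le C\rho$. Hence $\varepsilon\le CM\rho^2e^{-m/(2\rho)}$. For the stated degrees, $2K\varepsilon^2\le\tau$, and part 1 of Theorem 5 applies.

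In the Poisson case, Taylor's theorem gives $\varepsilon\le Me^\rho(e\rho/m)^m$. Let $C_1$ be the constant in the uniqueness threshold of Theorem 5. If $m\ge e^{C_1+2}\rho$ and $m\ge\rho+\log M$, then $\varepsilon\le e^{-C_1m}$, and part 2 of Theorem 5 applies. ∎
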